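# A short proof of asymptotic normality for recursive kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the central limit theorem of Aboubacar and El Machkouri for recursive kernel density estimators of a strongly mixing sequence. An elementary inequality compares the characteristic function of the estimator with the one it would have for independent observations. The error is controlled by the same sum that controls the covariances, so asymptotic normality requires no dependence estimate beyond those used for the variance. The argument also proves more: the mixing rate $\alpha(r)=o(r^{-2})$ is sufficient, and the conditions linking this rate to the bandwidths and weights can be removed.

*Keywords:* asymptotic normality; characteristic function; recursive kernel estimators; strong mixing.

## 1 Introduction

Recursive kernel estimators of a density can be updated one observation at a time, which makes them convenient for time series. Hall and Patil [9] introduced a weighted family containing the usual examples. For strongly mixing observations, asymptotic normality of particular members was obtained by Masry [10] and Amiri [2] using Bernstein's blocks. Aboubacar and El Machkouri [1, Theorem 1] treated the weighted family by Lindeberg's method, and El Machkouri and Reding [7] later studied a spatial version.

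The proof in [1] replaces the summands by Gaussian variables and expands a test function to second order. The first and second order terms need separate arguments, involving two auxiliary sequences of lags, conditional expectations of squares and variance bounds over moving windows.

Our aim is to prove the same theorem without these steps, and two observations make this possible. First, we compare each summand with an independent copy of itself, using characteristic functions. No Taylor expansion of the dependent sum is then needed, and the whole error is a single sum over pairs of observations. Second, the monotonicity of the weights turns this sum into a weighted average of a null sequence. Besides basic facts on integration and characteristic functions, we use only the covariance inequality for bounded variables, Toeplitz's lemma and the central limit theorem for independent variables.

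The devices involved have well-known precedents. Lemma 1 below is an analogue, under mixing, of Newman's inequality for associated variables [11]. The closest method is that of Bardet, Doukhan, Lang and Ragache [3, Lemma 3]. They reduce the central limit theorem to the covariances $\mathrm{Cov}(e^{itS_{k-1}},e^{itY_k})$ and apply this to non-recursive kernel estimators under weak dependence. Expanding a function of a partial sum into its increments is a technique of Rio [12], also used in [6] and for the first order term in [1]. Taking the smaller of a joint density bound and a mixing bound is standard [5, 13], and our mixing rate is the one used by Robinson [13] for non-recursive estimators. The contribution here is to combine these devices with the summation (5.3), which handles all admissible weights at once.

Section 2 states the results and Section 3 illustrates their assumptions. Section 4 contains two lemmas, and Section 5 completes the proofs.

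## 2 Asymptotic results

### 2.1 Presentation of the model

The observations come from a sequence $(X_k)_{k\in\mathbb Z}$ of random vectors in $\mathbb R^d$ with common density $f$. For two $\sigma$-algebras $\mathcal U$ and $\mathcal V$, put
$$\alpha(\mathcal U,\mathcal V)=\sup_{A\in\mathcal U,\,B\in\mathcal V}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|.$$
As in [1], the mixing coefficients compare the past with a single later observation:
$$\alpha(r)=\sup_{j\in\mathbb Z}\alpha\big(\mathcal F_{-\infty}^{j},\sigma(X_{j+r})\big),\qquad \mathcal F_{-\infty}^{j}=\sigma(X_l\,;\,l\leqslant j),\qquad r\geqslant1.$$

The following conditions, all imposed in [1], are in force throughout.

- The kernel $K$ is a bounded probability density on $\mathbb R^d$.
- The bandwidths $h_n>0$ are nonincreasing, $h_n\to0$ and $nh_n^d\to\infty$.
- The weights $w_n>0$ are nonincreasing, $a_n:=w_nh_n^{-d}$ is nondecreasing, and $W_n:=\sum_{k=1}^nw_k\to\infty$.

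The Hall–Patil estimator is
$$f_n^{HP}(x)=\frac1{W_n}\sum_{k=1}^n a_kK\Big(\frac{x-X_k}{h_k}\Big).$$

### 2.2 Assumptions and theoretical results

We work under three assumptions. The first is that of [1], and the other two are weaker than their counterparts there.

**(H1)** The following limits exist and are finite:
$$A_{n,0,1}:=\frac{W_n}{nw_n}\longrightarrow\beta_{0,1},\qquad A_{n,-d,2}:=\frac{h_n^d}{nw_n^2}\sum_{k=1}^n\frac{w_k^2}{h_k^d}\longrightarrow\beta_{-d,2}.$$

**(H2′)** $r^2\alpha(r)\to0$ as $r\to\infty$.

**(H3′)** The density $f$ is bounded and continuous. For $1\leqslant j<k$, the pair $(X_j,X_k)$ has a density $f_{j,k}$, and $\sup_{1\leqslant j<k}\|f_{j,k}\|_\infty<\infty$.

Since $W_n\geqslant nw_n$, we have $\beta_{0,1}\geqslant1$ and may define
$$\sigma_x^2=\frac{\beta_{-d,2}}{\beta_{0,1}^2}\,f(x)\int_{\mathbb R^d}K^2(u)\,du.$$

**Proposition 1.** *Under* (H1), (H2′) *and* (H3′), *we have $nh_n^d\,\mathbb V[f_n^{HP}(x)]\to\sigma_x^2$ for every $x\in\mathbb R^d$.*

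**Theorem 1.** *Under* (H1), (H2′) *and* (H3′), *for every $x\in\mathbb R^d$,*
$$\sqrt{nh_n^d}\,\big(f_n^{HP}(x)-\mathbb E[f_n^{HP}(x)]\big)\xrightarrow[n\to\infty]{Law}\mathcal N(0,\sigma_x^2).\tag{2.1}$$

For comparison, [1] imposes decay and moment conditions on $K$, together with the following assumptions.

**(H2)** For some $\theta\in\,]0,1]$, one has $h_n^{d(1-\theta)}\sum_{k=1}^nw_k^2=O(nw_n^2)$ and $\sum_{r\geqslant1}r^{1/\theta}\alpha(r)<\infty$.

**(H3)** The density $f$ is Lipschitz and has bounded second derivatives. For $j\neq k$, the pair $(X_j,X_k)$ has density $f_{0,k-j}$, and $|f_{0,r}(y,z)-f(y)f(z)|\leqslant c$ for a constant $c$ and all $r\ne0$, $y$, $z$.

In [1], the last condition is displayed for the pairs $(X_0,X_r)$ only. The convention that $f_{0,k-j}$ is also the density of $(X_j,X_k)$ is used there in the proof of Lemma 3, and we have made it explicit. Section 3 shows that a condition on the pairs $(X_0,X_r)$ alone would not suffice.

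**Corollary 1** ([1, Theorem 1]). *Suppose that* (H1), (H2) *and* (H3) *hold and that $nh_n^{d(1+\theta)}\to\infty$. Then* (2.1) *holds whenever $f(x)>0$.*

The deduction of Corollary 1 uses neither the first half of (H2) nor the condition $nh_n^{d(1+\theta)}\to\infty$. Both are therefore superfluous.

## 3 Two toy examples

These examples play no part in the proofs.

First, take $w_n=h_n^d=n^{-\gamma}$ with $0<\gamma<1$. Then (H1) holds with $\beta_{0,1}=\beta_{-d,2}=1/(1-\gamma)$. Under (H2′) and (H3′), Theorem 1 applies for every such $\gamma$, with $\sigma_x^2=(1-\gamma)f(x)\int K^2$. The hypotheses of Corollary 1 require $\sum_r r^p\alpha(r)<\infty$ for some $p\geqslant1$ with $p>\gamma/(1-\gamma)$. For the usual bandwidth $h_n=n^{-1/(d+4)}$, this forces $p>d/4$, whereas (H2′) does not depend on the dimension.

The second example explains the convention in (H3). Let $d=1$, let $K$ be the Gaussian kernel and let $(\xi_k)_{k\in\mathbb Z}$ be independent standard normal variables. Take all weights equal to $1$, put $X_k=\xi_k$ for $k\leqslant0$, and set
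$$X_{2k-1}=X_{2k}=\xi_k,\qquad h_{2k-1}=h_{2k}=k^{-1/3}\qquad(k\geqslant1).$$
Then $X_0$ is independent of all other observations, (H1) holds, (H2) holds with $\theta=1$, and $nh_n^2\to\infty$. However, $f_{2m}^{HP}$ is the estimator built from $\xi_1,\dots,\xi_m$ with bandwidths $k^{-1/3}$. Both bandwidth sequences give $\beta_{0,1}=1$ and $\beta_{-1,2}=3/4$. Theorem 1 applied to $(\xi_k)$ shows that the left side of (2.1) tends to $\mathcal N(0,2\sigma_x^2)$ along even $n$.

## 4 Preliminary lemmas

For complex random variables, we write $\mathrm{Cov}(U,V)=\mathbb E[UV]-\mathbb E[U]\mathbb E[V]$. We shall use three textbook facts.

**(F1)** *Ibragimov's inequality* [8, Theorem A.5]. If $U$ and $V$ are bounded real variables, measurable with respect to $\mathcal U$ and $\mathcal V$ respectively, then $|\mathrm{Cov}(U,V)|\leqslant4\|U\|_\infty\|V\|_\infty\,\alpha(\mathcal U,\mathcal V)$. Separating real and imaginary parts gives the same bound for complex variables, with $16$ in place of $4$.

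**(F2)** *Toeplitz's lemma.* If $p_k>0$, $\sum_kp_k=\infty$ and $u_k\to u\in\mathbb R$, then $\sum_{k\leqslant n}p_ku_k\big/\sum_{k\leqslant n}p_k\to u$.

**(F3)** *The central limit theorem for independent variables* (a special case of [4, Theorem 27.2]). For each $n$, let $\xi_{n,1},\dots,\xi_{n,n}$ be independent centered real variables. If $\max_k\|\xi_{n,k}\|_\infty\to0$ and $\sum_k\mathbb V[\xi_{n,k}]\to\sigma^2<\infty$, then $\sum_k\xi_{n,k}$ converges in law to $\mathcal N(0,\sigma^2)$. The case $\sigma^2=0$ follows from Chebyshev's inequality.

**Lemma 1.** *For $1\leqslant k\leqslant n$, let $Y_k$ be bounded, nonnegative and $\sigma(X_k)$-measurable. Put $S_k=Y_1+\dots+Y_k$ and, for $j<k$,*
$$\rho_{j,k}=\min\Big\{\mathbb E[Y_jY_k]+\mathbb E[Y_j]\mathbb E[Y_k],\ 16\|Y_j\|_\infty\|Y_k\|_\infty\,\alpha(k-j)\Big\}.$$
*Then $|\mathrm{Cov}(Y_j,Y_k)|\leqslant\rho_{j,k}$ and, for every real $t$,*
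$$\Big|\mathbb E[e^{itS_n}]-\prod_{k=1}^n\mathbb E[e^{itY_k}]\Big|\leqslant t^2\sum_{1\leqslant j<k\leqslant n}\rho_{j,k}.\tag{4.1}$$

*Proof of Lemma 1.* The bound on $\mathrm{Cov}(Y_j,Y_k)$ follows from the triangle inequality and (F1). Now put $S_0=0$ and
$$U_j=e^{itS_j}-e^{itS_{j-1}},\qquad V_k=e^{itY_k}-1.$$
The variable $U_j$ is $\mathcal F_{-\infty}^j$-measurable with $|U_j|\leqslant|t|Y_j$, and $V_k$ is $\sigma(X_k)$-measurable with $|V_k|\leqslant|t|Y_k$. The same two inequalities therefore give $|\mathrm{Cov}(U_j,V_k)|\leqslant t^2\rho_{j,k}$ for $j<k$.

Let $D_k=\mathbb E[e^{itS_k}]-\prod_{l\leqslant k}\mathbb E[e^{itY_l}]$, so that $D_0=0$. Since $e^{itS_{k-1}}=1+\sum_{j<k}U_j$, we have
$$D_k-\mathbb E[e^{itY_k}]\,D_{k-1}=\mathrm{Cov}\big(e^{itS_{k-1}},e^{itY_k}\big)=\sum_{j<k}\mathrm{Cov}(U_j,V_k).$$
Hence $|D_k|\leqslant|D_{k-1}|+t^2\sum_{j<k}\rho_{j,k}$, and (4.1) follows by summing over $k$. $\square$

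**Lemma 2.** *Under* (H2′), *the function $G(u)=\sum_{r\geqslant1}\min\{u,\alpha(r)/u\}$ is bounded on $]0,\infty[$ and tends to $0$ as $u\to0$.*

*Proof of Lemma 2.* Splitting $]0,\infty[$ into intervals of length $u$ shows that
$$G(u)=\int_0^\infty\min\big\{1,\,u^{-2}\alpha(\lceil s/u\rceil)\big\}\,ds.$$
With $r=\lceil s/u\rceil\geqslant s/u$, the integrand is at most $\min\{1,r^2\alpha(r)/s^2\}$. It thus tends to $0$ for each $s>0$ as $u\to0$. It is also bounded by the integrable function $\min\{1,C/s^2\}$, where $C=\sup_rr^2\alpha(r)$. So $G$ is bounded, and dominated convergence gives the limit. $\square$

## 5 Proofs of the main results

Fix $x\in\mathbb R^d$. We use the notation of Lemma 1 with
$$Y_k=a_kK\Big(\frac{x-X_k}{h_k}\Big),\qquad\text{and we put}\qquad c_n=\frac{\sqrt{nh_n^d}}{W_n}.$$
The left side of (2.1) is then $T_n:=c_n(S_n-\mathbb E[S_n])$. From $nw_n\leqslant W_n$ we get
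$$c_n^2a_n=\frac{nw_n}{W_n^2}\leqslant\frac1{W_n}\qquad\text{and}\qquad c_na_n=\frac{nw_n}{W_n\sqrt{nh_n^d}}\leqslant\frac1{\sqrt{nh_n^d}}.\tag{5.1}$$
The symbol $\lesssim$ hides constants depending only on the bounds for $K$, $f$ and the $f_{j,k}$.

*Proof of Proposition 1.* We begin with the diagonal terms. A change of variables gives $\mathbb V[Y_k]=a_kw_kv_k$, where
$$v_k=\int K^2(u)f(x-h_ku)\,du-h_k^d\Big(\int K(u)f(x-h_ku)\,du\Big)^2.$$
By dominated convergence, $v_k\to f(x)\int K^2$. Since $\sum_{k\leqslant n}a_kw_k\geqslant a_1W_n\to\infty$, (H1) and (F2) yield
$$c_n^2\sum_{k=1}^n\mathbb V[Y_k]=\frac{A_{n,-d,2}}{A_{n,0,1}^2}\cdot\frac{\sum_{k\leqslant n}a_kw_kv_k}{\sum_{k\leqslant n}a_kw_k}\longrightarrow\sigma_x^2.\tag{5.2}$$

Next, let $j<k\leqslant n$. The same change of variables and (H3′) give $\mathbb E[Y_k]\lesssim w_k$ and
$$\mathbb E[Y_jY_k]=w_jw_k\iint K(u)K(v)f_{j,k}(x-h_ju,x-h_kv)\,du\,dv\lesssim w_jw_k.$$
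By monotonicity, $w_k\leqslant w_j$ and $\|Y_j\|_\infty,\|Y_k\|_\infty\leqslant a_n\|K\|_\infty$. Therefore
$$\rho_{j,k}\lesssim\min\{w_j^2,\,a_n^2\alpha(k-j)\},\qquad\text{and so}\qquad\sum_{k=j+1}^n\rho_{j,k}\lesssim a_nw_j\,G(w_j/a_n).$$
Now $w_j/a_n\leqslant w_j/a_j=h_j^d$. By Lemma 2, the numbers $g_j=\sup\{G(u):0<u\leqslant h_j^d\}$ are finite and tend to $0$. Using (5.1) and then (F2), we obtain
$$c_n^2\sum_{1\leqslant j<k\leqslant n}\rho_{j,k}\lesssim c_n^2a_n\sum_{j=1}^nw_jg_j\leqslant\frac1{W_n}\sum_{j=1}^nw_jg_j\longrightarrow0.\tag{5.3}$$
As $|\mathrm{Cov}(Y_j,Y_k)|\leqslant\rho_{j,k}$, (5.2) and (5.3) show that $\mathbb V[T_n]\to\sigma_x^2$. $\square$

*Proof of Theorem 1.* Let $Y_1^*,Y_2^*,\dots$ be independent, with $Y_k^*$ distributed as $Y_k$, and put $T_n^*=\sum_{k\leqslant n}c_n(Y_k^*-\mathbb E[Y_k])$. The summands are bounded in absolute value by $c_na_n\|K\|_\infty$, which tends to $0$ by (5.1). Hence (5.2) and (F3) show that $T_n^*$ converges in law to $\mathcal N(0,\sigma_x^2)$.

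Apply (4.1) with $tc_n$ in place of $t$. Centering multiplies both characteristic functions by the same number of modulus one, so (5.3) gives
$$\big|\mathbb E[e^{itT_n}]-\mathbb E[e^{itT_n^*}]\big|\leqslant t^2c_n^2\sum_{1\leqslant j<k\leqslant n}\rho_{j,k}\longrightarrow0$$
for every real $t$. By Lévy's continuity theorem, $T_n$ has the same limit law as $T_n^*$. $\square$

*Proof of Corollary 1.* It suffices to check (H2′) and (H3′). Since $\theta\leqslant1$, (H2) gives $\sum_kk\alpha(k)<\infty$. The coefficients $\alpha(k)$ are nonincreasing, so
$$r^2\alpha(r)\leqslant4\sum_{r/2\leqslant k\leqslant r}k\alpha(k)\longrightarrow0.$$
Let $L$ be the Lipschitz constant of $f$ and $\omega_d$ the volume of the unit ball. Integrating $f$ over the unit ball centered at any point $y$ gives $(f(y)-L)\,\omega_d\leqslant1$. Thus $f$ is bounded, and the joint densities are bounded by $c+\|f\|_\infty^2$. Theorem 1 now applies. $\square$
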